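# Decentralized Probabilistic Auto-Scaling Can Tolerate $N^{2/3}$ Adversarial Churn, an Exponent That Is Optimal for Opaque Identifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** The average load of a system does not reveal its size. Nodes that scale by load alone therefore cannot enforce a minimum size or a budget cap. We consider a synchronous system with on the order of $N$ anonymous nodes, which read the exact average load and gossip in random pairs. In every round, an adversary that sees all states inserts or deletes up to $K$ nodes and shifts the workload by up to $K$ node capacities.

We prove that every continuous provisioning policy on a bounded workload range can be followed within any fixed relative error, for stretched-exponential time, when $K=cN^{2/3}$. The algorithm uses messages of $O(\log N)$ bits and $O(N^{1/3}\log N)$ bits of memory. For the special case of a fixed size, known as population stability, the best published tolerance known to us is $N^{1/4-\epsilon}$, obtained with much smaller messages and memory.

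We also prove a matching exponent for policies whose desired load varies by more than the error allows. This impossibility result permits unlimited memory. It covers algorithms that only create, copy and test identifiers for equality, and that pass polylogarithmically many identifiers and one of polylogarithmically many tags in each message and to each new node.

## 1. Introduction

A service deployed in a cloud can rent and release machines as its workload changes. If the machines take these decisions themselves, the service needs no central manager. The decentralized probabilistic auto-scaling (DEPAS) algorithm [2] works in this way. Each node compares the average load with a desired load, and then adds a node or removes itself with a probability proportional to the difference.

Caprarescu, Kaslik and Petcu [1] analyzed one cycle of DEPAS. They showed that the load lands in a prescribed interval with a prescribed probability once the system is large enough. Their guarantee thus depends on the number of nodes. They leave this number to a prediction made by the customer or, at runtime, to a size estimate assumed to be available at each node.

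The load cannot supply this number, because doubling both the workload and the size leaves it unchanged. DEPAS therefore cannot keep itself above the size at which its own guarantee starts to hold. Nor can it respect a budget cap, or run a large system at a higher load than a small one. A central manager does all of this easily. We ask how much disturbance the nodes can withstand while doing it themselves.

Our fault model comes from Goldwasser, Ostrovsky, Scafuro and Sealfon [3]. An adversary sees every state and keeps inserting and deleting nodes. They maintain a fixed size $N$ against $N^{1/4-\epsilon}$ such operations per round, by reading the size from the variance of a random coloring. It is natural to expect a limit near $\sqrt N$, since that many operations cancel the typical fluctuation of any count of independent coin flips.

In this paper we go past the square root. For synchronous nodes that gossip in random pairs and read the exact load, we prove the following.

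(i) If the desired load of a policy is constant up to the allowed error, DEPAS follows the policy under linear churn.

(ii) Every continuous policy can be followed under churn $cN^{2/3}$, with messages of $O(\log N)$ bits and memory for $O(N^{1/3})$ identifiers. Memory for $O(N^\beta)$ identifiers, with $0<\beta\le1/3$, gives $cN^{(1+\beta)/2}$.

(iii) If the desired load varies by more than the allowed error, churn $N^{2/3}\operatorname{polylog}N$ defeats every algorithm that is opaque with polylogarithmic parameters (Definition 2), whatever its memory.

The algorithm in (ii) belongs to the class in (iii), so the exponent $2/3$ is exact for this class. We do not prove that it is optimal for arbitrary messages of $O(\log N)$ bits.

The algorithm creates about $N^{2/3}$ identifiers and copies them so quickly that the adversary can spoil only a small fraction. Each copy then measures how common its own identifier is and casts a single vote. The impossibility proof constructs an adversary that keeps every identifier rare. It replaces the identifiers of a node with a probability governed by their expected future spread.

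Section 2 gives the model, the main theorem and the algorithm. Section 3 analyzes the algorithm, and Section 4 constructs the adversary. Section 5 reviews related work and Section 6 concludes.

## 2. Decentralized probabilistic auto-scaling under churn

The nodes are homogeneous and anonymous, and the workload is measured in node capacities. Fix $\gamma\in(0,1]$. Round $t=1,2,\dots$ has three steps.

1. The adversary, which knows all states and the whole past, inserts and deletes at most $K$ nodes in total. It also changes the workload by at most $K$. An inserted node may be in any state of the algorithm, and it follows the algorithm afterwards. We denote the resulting size and workload by $n_t$ and $W_t$.
2. The adversary chooses a number of pairs, at least $\lfloor\gamma n_t/2\rfloor$. A matching with that many pairs is drawn uniformly at random. Partners exchange messages determined by their states.
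3. Every node reads the average load $L_t=W_t/n_t$. Using new private coins, it updates its state, may add one node, and may remove itself.

Synchronous operation and exact knowledge of the load are the assumptions of [1]. The communication and the churn follow [3]. Unused budget cannot be saved for later rounds.

**Table 1.** Notation.

| Symbol | Meaning |
|---|---|
| $N$ | Scale of the system |
| $n_t,\ W_t,\ L_t$ | Size, workload and average load in round $t$ |
| $K$ | Budget of the adversary per round |
| $\gamma$ | Guaranteed fraction of matched nodes |
| $f$ | Provisioning policy |
| $\delta$ | Allowed relative error |
| $\sigma$ | Nominal size stored by the nodes |

**Definition 1.** A *policy* is a continuous function $f:I\to(0,\infty)$ on a compact interval $I\subset(0,\infty)$. At scale $N$, the workload satisfies $W/N\in I$, and the policy asks for $Nf(W/N)$ nodes. The *spread* of $f$ is the ratio between the largest and the smallest desired load $u/f(u)$ over $u\in I$.

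A system deployed for workload $W_0$ starts with $\lceil Nf(W_0/N)\rceil$ nodes in a common state, which may depend on $W_0$. Its *correctness probability* $P(t)$ is the infimum, over all $W_0$ and all adversaries, of the probability that
$$\left|\frac{n_s}{Nf(W_s/N)}-1\right|\le\delta\qquad\text{for all }s\le t.$$

For example, $f(u)=u/L_0$ is the goal of DEPAS, and $f(u)=\max\{1,u/L_0\}$ adds a minimum size. The policy $f\equiv1$ is the population stability problem of [3].

**Definition 2.** An algorithm is *$(B,w)$-opaque* if it has the following form.

- A state consists of a *control state*, taken from a countable set, and a finite list of distinct *identifiers*. The control state determines the length of the list. Initial lists are empty.
- A message consists of a *tag* and at most $B$ distinct list entries. The control state determines the tag and the positions sent. The tag records how many entries are sent.
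- The receiver learns the tag and which received identifiers equal which of its entries. It appends the other identifiers to its list. Its decisions depend only on this information, its control state, the load and its coins.
- A new node receives a control state and at most $B$ entries of its parent. At the end of a round, nodes may append newly created identifiers, which differ from all others.
- Given the initial state and the loads so far, the initial nodes and their descendants use at most $w$ tags in the current round, whatever they have received. They also start new nodes in at most $w$ control states.

Memory is unrestricted. Data determined by the round number and the past loads does not count towards $w$.

**Theorem 1.** Fix $\gamma\in(0,1]$, $\delta\in(0,1)$, $\beta\in(0,1/3]$ and a policy $f$. There are constants $c,C>0$ such that the following hold for all large $N$.

**a.** If the spread of $f$ is below $\frac{1+\delta}{1-\delta}$ and $K\le cN$, then DEPAS, with a suitable desired load and no variation interval, has $P(t)\ge1-te^{-\Omega(N)}$.

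**b.** If $K\le cN^{(1+\beta)/2}$, there is an algorithm with $P(t)\ge1-t\exp(-N^{\beta/2})$. It uses messages of $O(\log N)$ bits and $O(N^\beta\log N)$ bits of memory. With non-repeating identifiers in place of random ones, it is $(1,O(\log N))$-opaque.

**c.** If the spread of $f$ exceeds $\frac{1+\delta}{1-\delta}$, $B+w\le N^{1/4}$ and
$$K\ge C(B+w)N^{2/3}(\ln N)^{1/3},$$
then every $(B,w)$-opaque algorithm has $P(\lceil N^{1/3}\rceil)\le1/N$. This holds even if all nodes are matched in every round.

We now describe the algorithm of part b. It runs in cycles. Each node stores an integer *nominal size* $\sigma$ and its position in the cycle. These two numbers form its *header*. At the end of a cycle, $\sigma$ is replaced by $\Gamma(\sigma,L)$, where the *update rule* $\Gamma$ is any integer-valued function satisfying
$$\tfrac34\sigma\le\Gamma(\sigma,L)\le\tfrac43\sigma .$$
The rest of the cycle keeps the actual size close to $\sigma$.

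For a desired accuracy $\delta$, put
$$\varepsilon=\frac{\delta}{150},\qquad A=\frac{16}{\gamma\varepsilon^2},\qquad \kappa=1-\frac{\gamma}{16},\qquad M=\lceil\sigma^\beta\rceil .$$
Let $g$ be the least power of two with $g^2M\ge\sigma$. Put $\omega_j=Ag\kappa^j$, and let $R$ be the least integer with $\omega_R<2$. Note that $\omega_R>1$.

A node holds at most one *token*, which carries an identifier, a weight and possibly a verdict. It also keeps a set of identifiers called its *registry*.

> **Algorithm 1.** One cycle at a node with nominal size $\sigma$.
>
> In every round, send the header. If the partner's header is different, remove this node and do nothing else.
>
> 1. **Seeding** (one round). With probability $1/(4g)$, create a token of weight $g$ with an identifier drawn uniformly from $\{1,\dots,\sigma\}$.
> 2. **Splitting** (rounds $j=1,\dots,R$). If one partner has a token of weight at least 2 and the other has none, both end with a token with that identifier and half the weight. Then drop any token heavier than $\omega_j$.
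> 3. **Registration** ($\lceil4M/\gamma\rceil$ rounds). A node with a token sends its identifier to its first $M$ partners. Each of them enters it in its registry.
> 4. **Search** ($\lceil(4g/\gamma)\ln(1/\varepsilon)\rceil$ rounds). Every matched node passes its token, if any, to its partner. An arriving token without a verdict gets verdict $+1$ if its identifier is in the receiver's registry. Otherwise it gets verdict $-1$ with probability $gM/\sigma$.
> 5. **Scaling** (one round). Let $v$ be the verdict of the token held, or $0$ if there is none. Compute $\sigma'=\Gamma(\sigma,L)$ and $p=(\sigma'/\sigma)(1+v/2)-1$. Erase the token and the registry, and adopt $\sigma'$. If $p\ge0$, add a copy of this node with probability $p$. Otherwise remove this node with probability $-p$.

The state space contains only states that respect the limits of this listing:

- There is no token before seeding.
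- Weights are powers of two. They are at most $\omega_{j-1}$ on entering splitting round $j$, and equal to 1 after splitting.
- A registry has at most one entry for each completed registration round.

An implementation can enforce these limits locally.

## 3. Theoretical analysis

We use the standard Chernoff, Azuma–Hoeffding and bounded-differences inequalities [14]. Most applications take the following form.

**Theorem 2.** Fix the states of $n$ nodes and the number of pairs in a round. Let $Y=\sum_iY_i$, where $Y_i\in[-2,2]$ depends only on the partner of $i$, if any, and on the coins of $i$ and of that partner. Then
$$\Pr(|Y-\mathbb EY|\ge x)\le2e^{-x^2/(1024n)} .$$

*Proof.* Generate the matching by pairing the first positions of a uniform permutation. Reveal the permutation one entry at a time, and then the coins one node at a time. Swapping two entries changes at most four terms, and changing the coins of one node changes at most two. The Doob martingale of $Y$ therefore has $2n$ increments, each bounded by 16. Apply the Azuma–Hoeffding inequality. ∎

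The initial header and the sequence of loads determine a *correct header* for every round. Nodes with this header are *faithful*, and the others are *strays*. From now on, $\sigma$ denotes the nominal size in the correct header.

**Theorem 3.** Fix $\gamma,\delta,\beta$ as in Theorem 1. There are $c>0$ and $s_0$ with the following property. Suppose that all nominal sizes are at least $s\ge s_0$, and that Algorithm 1 starts a cycle with $\sigma$ nodes, all faithful. Let the workload be arbitrary, and let the adversary insert and delete at most $c\sigma^{(1+\beta)/2}$ nodes per round. Then, with probability at least $1-t\exp(-s^{2\beta/3})$, the size lies in $[(1-\delta)\sigma,(1+\delta)\sigma]$ in each of the first $t$ rounds.

*Proof.* Put $k=c\sigma^{(1+\beta)/2}$ and $d=\lceil3/\gamma\rceil$. We show that a cycle preserves the following invariant, where $n$ is the size at its start:
$$|n/\sigma-1|\le\delta/2,\qquad\text{and there are at most }24dk\text{ strays.}\tag{1}$$

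Constants in $O(\cdot)$ depend on $\gamma,\delta,\beta$, but not on $c$. We choose $c$ small and then $s_0$ large. Since $\beta\le1/3$, we have $M=O(g)$, so a cycle has $O(g)$ rounds. Moreover,
$$kg=O(c\sigma),\qquad \sum_{j\ge0}\omega_j=\frac{16Ag}{\gamma}=O(g),\qquad \frac1g\le\frac{gM}{\sigma}\le c .\tag{2}$$

In each round we apply Theorem 2 to a bounded number of sums, conditionally on the past, with $x=k$. Each application fails with probability $\exp(-\Omega(c^2\sigma^\beta))$. The estimates below hold by induction on the rounds, up to the first failure.

**Step 1: strays.** Divide the cycle into windows of $d$ rounds. Every node's own cycle is longer than a window. Count a stray twice if its own scaling round lies in the remainder of the window, and once otherwise. Additions made by strays do not increase this count.

Each stray meets a faithful node, and so disappears, with probability at least $\gamma/2$. One round therefore changes the count from $S$ to at most $(1-\gamma/2)S+3k$. Since $(1-\gamma/2)^d<1/4$, a window that starts with $S$ strays ends with at most $S/2+3dk$. It never contains more than $2S+3dk$.

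Hence there are always $O(k)$ strays, and at most $16dk$ at the end of the cycle. The next value of $k$ is at least $3k/4$, so the second part of (1) is preserved.

Before scaling, a faithful node is lost only by deletion or by meeting a stray. Thus $O(k)$ faithful nodes are lost per round. By (2), the size stays within $O(c\sigma)$ of $n$, and hence within $\delta\sigma$ of $\sigma$, throughout the cycle.

**Step 2: seeding and splitting.** We consider only tokens and registries of faithful nodes. The number of tokens created is $n/(4g)+O(k)$. List them in any fixed order. The number that repeat an earlier identifier is dominated by a binomial variable of mean $O(M)=o(k)$, so it is at most $k$ except with probability $2^{-k}$.

Call the non-repeating tokens *genuine*, together with their identifiers and all tokens split from them. Call every other token *foreign*, including inserted tokens that carry a genuine identifier. If $m$ is the number of genuine identifiers, then
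$$mg=n/4+O(c\sigma).\tag{3}$$

The total foreign weight that appears during the cycle is at most $O(kg)+k\sum_j\omega_j=O(c\sigma)$. The genuine weight carried away by lost nodes is $O(c\sigma)$ for the same reason. In particular, at most $n/3$ faithful nodes hold a token. A token of weight at least 2 therefore splits with probability at least $\gamma/2$ in each splitting round.

Let $\omega_j^2\psi_j$ be the sum of the squared weights of the genuine tokens of weight at least 2 after round $j$, before dropping. Initially $\psi_0=m/A^2$. A token entering round $j$ contributes at most $\kappa^{-2}\le2$ to $\psi_j$, and splitting at least halves its contribution. By Theorem 2,
$$\psi_j\le(1-\gamma/4)\kappa^{-2}\psi_{j-1}+k\le(1-\gamma/8)\psi_{j-1}+k .$$
As $k=O(cm)$, we obtain $\psi_j\le m/A^2$ for all $j$.

The genuine weight dropped in round $j$ is at most $\omega_j\psi_j$. In total this is at most $16mg/(\gamma A)=\varepsilon^2mg$. Consequently at least
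$$(1-\varepsilon^2-O(c))\,mg\tag{4}$$
genuine tokens of weight 1 survive to the end of the search. Each genuine identifier is carried by at most $g$ genuine tokens.

**Step 3: registration.** A node is matched with conditional probability at least $\gamma/2$ in each round. Except with probability $\sigma e^{-M/4}$, every genuine token that survives registration has therefore sent its identifier $M$ times.

Call a delivery by a genuine token a *mark*. An identifier makes at most $gM$ marks. In one round, the expected number of marks that reach a node already marked with the same identifier is at most $gM$. There are thus $O(M(gM+k))=O(c\sigma M)$ repeated marks in all. The $O(kg)$ nodes lost during the cycle carry another $O(c\sigma M)$ marks.

By (3) and (4), at least $(1-2\varepsilon^2)mgM$ distinct marks survive to the end of the search. Hence at most $2\varepsilon m$ genuine identifiers retain fewer than $(1-\varepsilon)gM$ marks.

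Registry entries that are not marks come from foreign tokens or from inserted registries. There are $O(c\sigma M)$ of them during the whole cycle. Hence at most $\varepsilon m$ genuine identifiers receive more than $\varepsilon gM$ such entries.

Say that a genuine identifier is *spoiled* from the first search round in which the number of registries containing it lies outside $[(1-\varepsilon)gM,(1+\varepsilon)gM]$. We have shown that at most $3\varepsilon m$ identifiers are ever spoiled.

**Step 4: search.** A token is *sound* in a round if it is genuine, has no verdict yet, and its identifier is not yet spoiled. This is determined before the matching is drawn.

Let $\pi\ge\gamma-2/n_t$ be the probability of being matched. A sound token gets the verdicts $+1$ and $-1$ with respective probabilities
$$p_+=\pi\,(1\pm\varepsilon\pm O(c))\frac{gM}{n},\qquad p_-=\pi\,(1-O(c))\frac{gM}{\sigma}.$$
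Thus $|\ln(p_+/p_-)-\ln(\sigma/n)|\le2\varepsilon$. The function $z\mapsto\tanh(z/2)$ is $\frac12$-Lipschitz, so
$$\left|\frac{p_+-p_-}{p_++p_-}-\bar v\right|\le\varepsilon,\qquad\text{where }\bar v=\frac{\sigma-n}{\sigma+n}.\tag{5}$$

By (2), $p_-\ge\gamma/(2g)$. In each round the number of sound tokens therefore shrinks by a factor $1-\gamma/(2g)$, up to an additive $k$. At most $\varepsilon^2mg+O(c\sigma)$ of them remain at the end.

Let $D\le mg$ be the number of verdicts given to sound tokens. By (4) and Step 3, $D\ge(1-4\varepsilon)mg$. In each round, apply Theorem 2 to the number and to the sum of these verdicts. By (5), their total over the search differs from $\bar vD$ by at most $\varepsilon D+O(c\sigma)$.

At most $4\varepsilon mg$ other genuine tokens have verdicts. Foreign and lost tokens number $O(c\sigma)$. The sum $V$ of the verdicts used in the scaling round thus satisfies $|V-\bar v\,mg|\le9\varepsilon mg+O(c\sigma)$. By (3),
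$$|V-\bar vn/4|\le3\varepsilon n.\tag{6}$$

**Step 5: scaling.** A faithful node with verdict $v$ leaves $(\sigma'/\sigma)(1+v/2)$ nodes on average. By Theorem 2, the new size is
$$n'=\frac{\sigma'}{\sigma}\left(n+\frac V2\right)+O(c\sigma).$$
Put $x=n/\sigma\in[\frac12,\frac32]$. From (6),
$$\left|\frac{n'}{\sigma'}-1\right|\le|x-1|\left(1-\frac{x}{8(1+x)}\right)+3\varepsilon\le\frac{23}{24}\cdot\frac\delta2+\frac{\delta}{50}\le\frac\delta2 .$$

This restores (1). For large $s_0$, the failure probabilities of one cycle add up to less than $\exp(-s^{2\beta/3})$. A union bound over the cycles completes the proof. ∎

*Proof of Theorem 1, parts a and b.*

**Case a.** The assumption on the spread gives a value $L_0$ such that
$$1-\delta<\frac{u}{L_0f(u)}<1+\delta\qquad\text{for all }u\in I.$$
In every round, let each node add a node with probability $L_t/L_0-1$ if this is positive, and otherwise remove itself with probability $1-L_t/L_0$.

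For small $c$, continuity shows that round 1 is correct and that $L_1\le2L_0$. Whenever $L_t\le2L_0$, the expected size after the round is $W_t/L_0$. By Hoeffding's inequality,
$$n_{t+1}=W_{t+1}/L_0+O(cN)$$
except with probability $e^{-\Omega(N)}$. For small $c$, round $t+1$ is then correct and $L_{t+1}\le2L_0$.

**Case b.** Extend $f$ continuously by constants outside $I$. Let $\Gamma(\sigma,L)$ be an integer in $[3\sigma/4,4\sigma/3]$ nearest to $Nf(L\sigma/N)$. Start with $\sigma$ equal to the deployed size. Nominal sizes stay in $[\frac12N\min f,\,2N\max f]$, and we restrict the state space to this range.

Apply Theorem 3 with a small accuracy $\delta_1$. In a scaling round, $L_t\sigma/N$ is within $O(\delta_1)$ of $W_t/N$. During a cycle, $W_t/N$ changes by $O(c)$. Choose $\delta_1$ and then $c$ small. By uniform continuity,
$$Nf(L_t\sigma/N)=(1\pm\delta/20)\,Nf(W_s/N)$$
for all rounds $s$ from $t$ to the end of the next cycle.

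By induction, the restriction to $[3\sigma/4,4\sigma/3]$ is never active, and $\sigma=(1\pm\delta/10)Nf(W_s/N)$ in every round $s$. Theorem 3 now gives the bound on $P(t)$.

A message holds a header, at most one identifier, a weight that is a power of two, and $O(1)$ further bits. The header of any descendant of an initial node is determined by the loads, so $O(\log N)$ tags suffice. A registry holds $O(M)$ identifiers. The proof is unchanged if identifiers never repeat. ∎

**Remark 1.** For $f\equiv1$ we may take $\Gamma\equiv N$, and the load is never read. Algorithm 1 then solves the population stability problem of [3] against $cN^{2/3}$ insertions and deletions per round. For a general policy, all but $O(N^{(1+\beta)/2})$ nodes hold the same estimate $\sigma$ of the size, accurate within any fixed relative error. This is the information that the runtime tuning proposed in [1] presupposes.

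## 4. An algorithm for the adversary

This section proves part c of Theorem 1. Fix a $(B,w)$-opaque algorithm. The adversary will keep the size even and match all nodes. Constants depend only on $f$ and $\delta$.

### 4.1. The planned sizes and workloads

A *collision* occurs when a node receives an identifier that is already in its list. Without a collision, the behavior of a node is a random function of its control state, the received tag and the load. We call this function the *collision-free rule*.

Choose $\delta'\in(\delta,1)$ and interior points $u,u'$ of $I$ such that
$$\frac{u'/f(u')}{u/f(u)}>\frac{1+\delta'}{1-\delta'} .\tag{7}$$
Deploy the system for workload $Nu$. Let $\mu_1$ be concentrated on the initial control state, and put $r_1=Nf(u)$.

While $r_t>0$, put $L_t=Nu/r_t$. Apply the collision-free rule at load $L_t$ to two partners whose control states are independent with law $\mu_t$. Write the expected number of resulting nodes in control state $x$ as $2\phi_t\mu_{t+1}(x)$, where $\mu_{t+1}$ is a probability law. Put $r_{t+1}=\phi_tr_t$. All these quantities are deterministic.

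Let
$$\theta=(\ln N/N)^{1/3},\qquad T=\lfloor1/\theta\rfloor .$$
Consider two schedules on $1\le t\le T$. In the first, $u_t=u$. In the second, $u_t$ moves linearly from $u$ to $u'$. The planned size is $\tilde n_t=r_tu_t/u$. A schedule *breaks* in round $t$ if
$$\left|\frac{\tilde n_t}{Nf(u_t)}-1\right|>\delta' .$$

At least one schedule breaks by round $T$. Otherwise the two values of $\tilde n_T/(Nf(u_T))$ would both lie in $[1-\delta',1+\delta']$, although their ratio is the left side of (7). Fix a schedule that breaks, and let $\tau$ be the first round in which it does.

The adversary aims for
$$n_t=2\lceil\tilde n_t/2\rceil\quad(t\le\tau),\qquad W_t=L_tn_t\quad(t<\tau),\qquad W_\tau=Nu_\tau .$$
For $t<\tau$, we have $\nu N\le n_t=O(N)$ with $\nu=(1-\delta')\min f$. Also $r_t=\Theta(N)$ and $W_t=Nu_t+O(1)$. Hence
$$|W_{t+1}-W_t|=O(\theta N),\qquad |n_{t+1}-\phi_tn_t|=O(\theta N).\tag{8}$$

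If the adversary attains these values, round $\tau$ is incorrect for large $N$. It attains $n_1$ by inserting at most one node in the initial state.

### 4.2. The influence of an identifier

Put
$$G=\frac{\nu\theta N}{4},\qquad \lambda=\frac{4\ln N}{G}=\frac{16\theta^2}{\nu}.$$
Our aim is to keep every identifier in at most $G$ lists. We define the *influence* $h_t(x,e)$ of list position $e$ in control state $x$ backwards in time, starting from $h_\tau=0$.

Consider round $t$ under the collision-free rule. An entry can leave copies in its own node, in the partner, and in the nodes that these two add. The *value* of a copy is its influence $h_{t+1}$, plus $\lambda$ if the copy is not in the original node.

- Let $U(x,e,a)$ be the total value of the copies of entry $e$ left in its own node and in that node's addition. Here $x$ is the control state of the node and $a$ is the tag it receives.
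- Let $U'(x',\ell,a)$ be the total value of the copies of the $\ell$-th received identifier left in the receiver and in its addition. Here $x'$ is the control state of the receiver and $a$ is the tag it receives.

Write $\bar U=\mathbb E\min\{1,U\}$ and $\bar U'=\mathbb E\min\{1,U'\}$, with expectations over the coins. Let $a(x)$ denote the tag of $x$. Define
$$h_t(x,e)=(1+\theta)^3\left[\mathbb E_{x'\sim\mu_t}\bar U(x,e,a(x'))+\mathbf 1_{\{e\text{ is sent}\}}\Big(\lambda+\mathbb E_{x'\sim\mu_t}\bar U'(x',\ell,a(x))\Big)\right],\tag{9}$$
where $\ell$ is the place of $e$ in the message. For large $N$, we have $0\le h_t\le3$.

For a pair of partners, let $H$ be the total value of all copies of all their entries. Let $\bar h_t=\mathbb E_{x\sim\mu_t}\sum_eh_t(x,e)$. Each partner receives at most $B$ identifiers and passes at most $B$ to a new node. For independent partners with law $\mu_t$, this gives
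$$\tfrac12\mathbb EH\le\phi_t\bar h_{t+1}+2B\lambda,\qquad \bar h_t\le(1+\theta)^3\left(\tfrac12\mathbb EH+B\lambda\right).$$
Unroll the recursion, using $\tau\le1/\theta$ and $\phi_t\cdots\phi_{s-1}=r_s/r_t=O(1)$. We obtain $\bar h_t=O(B\lambda/\theta)$, and hence
$$\mathbb EH=O(B\theta).\tag{10}$$

Call a tag *rare* in round $t$ if its probability under $\mu_t$ is less than $\lambda/\theta$.

We also classify the nodes present after a round. The *type* of a new node is its control state. The type of a surviving node consists of the tag it sent, the tag it received, and the control state of the node it added, if any. There are at most $3w^3$ types.

For independent partners with law $\mu_t$, let $2\pi_j$ be the expected number of resulting nodes of type $j$, and let $\mu^{(j)}$ be the law of their control states. Then
$$\sum_j\pi_j\mu^{(j)}=\phi_t\mu_{t+1}.$$

> **Algorithm 2.** The move of the adversary after round $t<\tau$.
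>
> 1. For each pair with a collision, delete its resulting nodes. Draw a new outcome from the collision-free rule and insert those nodes.
> 2. For each other pair, *renew* its resulting nodes if one of its tags is rare, and otherwise renew them with probability $1-e^{-H}$. Renewing replaces them by nodes with the same control states.
> 3. Independently draw target counts from the multinomial law with $n_{t+1}$ trials and probabilities $\pi_j/\phi_t$. The targets are zero if $\phi_t=0$. For each type $j$, reach the target by deleting uniformly chosen nodes of that type or by inserting independent samples from $\mu^{(j)}$.
>
> Every list entry of every inserted node is a newly created identifier.

### 4.3. The cost of the attack

We first run Algorithm 2 without a budget.

**Theorem 4.** In each round $t\le\tau$, the multiset of control states is distributed as $n_t$ independent samples from $\mu_t$. In each move, steps 2 and 3 use $O((B+w)\theta N)$ operations, except with probability $e^{-\Omega(N^{1/3})}$.

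*Proof.* Assume the first claim for round $t$. Collisions are determined before the nodes toss their coins. After step 1, all control states have therefore evolved by the collision-free rule. Step 2 does not change them.

Condition on the matching and on all tags. Then condition on whether each node survives, and on the control state of any node it adds. Given the tags, each of these conditions involves the state and coins of a single node. The resulting control states are thus independent, with law $\mu^{(j)}$ for type $j$. Step 3 makes the type counts multinomial and preserves these conditional laws. This proves the first claim for round $t+1$.

To bound step 2, imagine its test applied also to the outcomes drawn in step 1. The test depends only on the control states and outcomes of the pair, so the number of selected pairs is binomial. By (10), a pair is selected with probability at most
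$$\mathbb EH+2w\lambda/\theta=O((B+w)\theta).$$
Each selected pair costs at most eight operations, and Chernoff's bound applies.

The vector of type counts is a sum of $n_t/2$ independent vectors of $\ell_1$-norm at most 4. By the Cauchy–Schwarz inequality, its expected $\ell_1$-distance from its mean is $O(\sqrt{w^3N})$. This is $O(w\theta N)$ because $w\le N^{1/4}$. By the bounded-differences inequality, the distance exceeds its expectation by $\theta N$ with probability $e^{-\Omega(\theta^2N)}$.

The same estimates hold for the target counts. The two means are at distance $|n_{t+1}-\phi_tn_t|$, which is $O(\theta N)$ by (8). ∎

**Theorem 5.** With probability $1-O(N^{-2})$, no identifier lies in more than $G$ lists in any round $t<\tau$.

*Proof.* Let $\xi_1,\dots,\xi_n$ be independent variables in $[0,1]$ with mean $\bar\xi$. Markov's inequality applied to $(1+\theta)^{\sum_i\xi_i}$ gives
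$$\Pr\left(\frac1n\sum_i\xi_i>(1+\theta)\bar\xi+\lambda\right)\le e^{-n\theta\lambda/2}.\tag{11}$$
For $n\ge\nu N$, the right side is at most $N^{-8}$.

Call round $t$ *typical* if the event in (11) occurs for none of the following functions of a control state $x'$: the indicators $\mathbf 1_{\{a(x')=a\}}$, and the functions $\bar U'(x',\ell,a)$. There are at most $w(B+1)$ of them. By Theorem 4, all rounds before $\tau$ are typical except with probability $N^{-2}$.

Fix an identifier $y$. Let $D_t$ be the number of nodes that have held $y$ when the matching was drawn in some round up to $t$. Define
$$Z_t=\lambda D_t+\sum_{i\text{ holds }y}h_t(x_i,e_i),$$
where $x_i$ is the control state of node $i$ and $e_i$ is the position of $y$ in its list. We claim that
$$\mathbb E\left[e^{Z_{t+1}}\mid\text{the past before the matching of round }t\right]\le e^{Z_t}\tag{12}$$
whenever round $t$ is typical and $D_t\le G$.

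For a node $i$ that holds $y$ and any node $j$, put
$$q_{ij}=\mathbf 1_{\{a(x_j)\text{ is not rare}\}}\,\bar U(x_i,e_i,a(x_j))+\mathbf 1_{\{e_i\text{ is sent}\}}\,\bar U'(x_j,\ell_i,a(x_i)),$$
where $\ell_i$ is the place of $e_i$ in the message. Put $q_{ij}=0$ if $i$ does not hold $y$.

In a typical round, a tag that is not rare occurs at most $1+2\theta$ times as often as expected. Comparing with (9), we get, for every holder $i$,
$$\frac{1+\theta}{n_t}\sum_jq_{ij}\le h_t(x_i,e_i).\tag{13}$$

Now fix the matching. Step 3 can only decrease $Z_{t+1}$. Hence $Z_{t+1}-\lambda D_t$ is at most the total value of the copies of $y$ left by steps 1 and 2. Different pairs contribute to this total independently.

A pair with a collision or a rare tag contributes zero. For any other pair $\{i,j\}$, let $X\le H$ be the value of its copies of $y$. These copies are kept with probability $e^{-H}$. The expected exponential of the contribution is therefore
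$$1+\mathbb E\left[e^{-H}(e^X-1)\right]\le1+\mathbb E\min\{1,X\}\le1+q_{ij}+q_{ji}.$$

It remains to average the product of these bounds over the matching. Expand the product. A nonzero term involves $l\le G$ disjoint pairs, since each pair contains a holder of $y$. These pairs all belong to the matching with probability
$$\frac1{(n_t-1)(n_t-3)\cdots(n_t-2l+1)}\le\frac1{(n_t-2G)^l}\le\left(\frac{1+\theta}{n_t}\right)^l .$$
The average is thus at most $\exp\big(\frac{1+\theta}{n_t}\sum_{i,j}q_{ij}\big)$. Together with (13), this proves (12).

Start observing $y$ in the first round with $D_t\ge2$. At that time $D_t\le4$, so $Z_t\le13$. Stop at the first round that is not typical or has $D_t>G$, and at the latest in round $\tau$. By (12), the stopped process $e^{Z_t}$ is a supermartingale. It stops with $D_t>G$ with probability at most
$$e^{13-\lambda G}=e^{13}N^{-4}.$$

Only $O(BN\tau)\le N^2$ identifiers are ever copied. Enumerate them in the order in which their observation starts, and take a union bound. ∎

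*Proof of Theorem 1, part c.* Suppose that no identifier lies in more than $G$ lists. A node sends at most $B$ identifiers, so its partner has a collision with probability at most $BG/(n_t-1)$. By Theorem 2, the round has $O(BG+\theta N)$ collisions, except with probability $e^{-\Omega(N^{1/3})}$. This bounds the cost of step 1.

Combine this with Theorems 4 and 5 and with (8). With probability $1-O(N^{-2})$, every move up to round $\tau$ fits in the budget $C(B+w)\theta N$.

The actual adversary follows Algorithm 2 and gives up if a move would exceed its budget. With probability at least $1-1/N$ it never gives up. Round $\tau\le N^{1/3}$ is then incorrect. ∎

## 5. Related work

The closest earlier result is that of Goldwasser et al. [3], who introduced population stability. They tolerate $N^{1/4-\epsilon}$ operations per round with three-bit messages and polylogarithmically many states. Our algorithm needs longer messages and polynomial memory, so it does not improve their bound within their resource limits. They also note a simple protocol with large memory, but only against an adversary that cannot insert nodes. We borrow two devices from their main protocol: recruitment by repeated halving from randomly chosen nodes, and the removal of both partners when their clocks disagree.

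Estimating a size from repeated samples is an old use of the birthday paradox; see Massoulié et al. [5] for overlay networks. Registration followed by search resembles the probabilistic quorums of Malkhi et al. [6]. In Algorithm 1, robustness comes from the shrinking weight limit and from giving each token a single verdict. An identifier that the adversary makes very common then affects only the tokens that carry it.

Gossip averaging gives size estimates in networks without such an adversary [4]. Doty and Eftekhari [7] and Kaaser and Lohmann [8] studied approximate counting in asynchronous population protocols after adversarial changes. Doty and Graeber [9] recently obtained exact counting in optimal time. These protocols recover from arbitrary configurations, which ours is not shown to do. Their guarantees concern the period after the changes stop, whereas our adversary acts in every round.

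Square-root tolerances appear in neighboring models. Augustine et al. [10] reach almost-everywhere agreement under adaptive churn of order $\sqrt n$. Chatterjee et al. [11] estimate $\log n$ with small messages in sparse networks that have $n^{1/2-\epsilon}$ Byzantine nodes. The tasks and fault models differ from ours. Mukherjee et al. [12] analyze elastic service systems with stochastic arrivals and a dispatcher, without adversarial churn.

The use of an exponential potential to guide deletions goes back at least to Erdős and Selfridge [13]. In Section 4 it is combined with influences computed from the collision-free evolution of the algorithm.

## 6. Conclusions

In the synchronous model with exact load readings, a policy close to a constant load can be followed under linear churn. Minimum sizes, caps and all other continuous policies can be followed under churn of order $N^{2/3}$, with logarithmic messages and memory for $O(N^{1/3})$ identifiers. When the desired load varies by more than the allowed error, this exponent is exact for opaque algorithms with polylogarithmic parameters.

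The impossibility proof does not cover algorithms that order or hash identifiers, that use arbitrary tags of logarithmic length, or that hand a large private state to a new node. Whether such algorithms can exceed the exponent $2/3$ with logarithmic messages remains open. We also do not know whether $N^{(1+\beta)/2}$ is optimal for memory $N^\beta$ when $\beta<1/3$. Asynchronous rounds, inexact load readings and churn that arrives in bursts are not treated here.
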